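\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\DB}{\mathbb{D}}
\newcommand{\IM}{\mathcal{I}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\Train}{\mathrm{Train}}
\newcommand{\Test}{\mathrm{Test}}

\title{Worst-Case Test Error of Stagewise Batch Size Enlargement:\\ An Epoch-wise Double Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

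\begin{document}
\maketitle

\begin{abstract}
Stagewise enlargement of batch size~(SEBS) has the same training guarantee as stagewise learning rate decay when the losses are smooth and the empirical risks are weakly quasi-convex and satisfy the Polyak-\L{}ojasiewicz~(PL) condition. Its generalization guarantee, however, stops at one epoch. In this paper, we determine what happens afterwards. Let $\sigma$ be the noise level, $\mu$ the PL constant and $\kappa$ the condition number, which we take to be at least logarithmic in the sample size and the budget. After $E$ epochs on $n$ instances, the worst-case excess population risk is of order
\[
\frac{\sigma^2}{\mu n}\Big(1+\frac{\min\{e^{E},\,\kappa,\,\sqrt{nE}\}}{E}\Big),
\]
up to an arbitrarily small relative change in the exponent of $e^E$. For $n\geq\kappa^2$, this curve reaches $\sigma^2/(\mu n)$ after one epoch, rises by a factor $\kappa/\ln\kappa$ within about $\ln\kappa$ epochs, and needs $\kappa$ epochs to come back. The rise and the return occur in a single run, during which the training error decays as $1/E$. The worst case is the same for all batch sizes. On an individual problem, however, SEBS can suffer the full rise while learning rate decay suffers none.
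\end{abstract}

\section{Introduction}
Given a training set $\IM=(\xi_1,\ldots,\xi_n)$ of independent draws from a distribution $\DB$, a learner minimizes the empirical risk $F_\IM$ in the hope of making the population risk $R$ small:
\begin{align}\label{eq:erm}
F_\IM(\w)=\frac1n\sum_{i=1}^n f(\w;\xi_i),\qquad R(\w)=\EB_{\xi\sim\DB}f(\w;\xi),\qquad \w\in\RB^d.
\end{align}
We call the expected suboptimality in $F_\IM$ the \emph{training error}, and that in $R$ the \emph{test error}.

Stagewise stochastic gradient descent~(SGD) lowers the ratio of learning rate to batch size from one stage to the next. It can do so by decreasing the learning rate~\citep{yuan2019} or by enlarging the batch~\citep{smith2018}. \citet{zhao2020} analyze the second option under the name SEBS. They assume smooth losses and an empirical risk that is weakly quasi-convex and PL. They show that both options reach training error $\mathcal O(\sigma^2/(\mu C))$ with $C$ gradient computations, and that SEBS needs only logarithmically many stages of a fixed length.

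Since large batches are suspected of hurting generalization~\citep{keskar2017}, they also give a uniform stability bound that does not involve the batch size. That bound is of order at least $C/n$ for losses in $[0,1]$, so it says nothing once the number of epochs $E=C/n$ exceeds a constant. Their experiments run for many epochs. This leaves a natural question: \emph{under the assumptions that make SEBS converge, how does its test error evolve after the first epoch, and does it evolve as it does under learning rate decay?}

Several upper bounds are available. For smooth strongly convex losses, the generalization gap of SGD stays $\mathcal O(1/(\mu n))$ however long one trains~\citep{hardt2016}. Under the PL condition, a training error $\epsilon$ implies a test error of order $1/(\mu n)+\sqrt{\epsilon/\mu}$ for Lipschitz losses~\citep{charles2018}, and of order $1/(\mu n)+\kappa\epsilon$ for smooth losses~\citep{lei2021}. These two papers are the closest earlier work. Related PL bounds for full-batch and preconditioned methods appear in~\citep{nikolakakis2022,vary2026}. The two black-box bounds only improve as training proceeds. To our knowledge, it has not been determined whether SGD really pays the square root or the factor $\kappa$.

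There are also lower bounds for gradient methods on \emph{non-smooth} convex losses. Full-batch gradient descent can overfit~\citep{amir2021,schliserman2025}, and so can multi-pass SGD~\citep{vansover2025}. Those constructions do not satisfy the assumptions of SEBS. A test error that falls, rises and falls again during training has been observed in neural networks~\citep{nakkiran2020}, and has been explained in linear models by features that are learned at different speeds~\citep{heckel2021}. The mechanism that we find is different.

In this paper, we answer the question with upper and lower bounds that match.\footnote{All proofs are in the appendix.} Our contributions are the following:
\begin{itemize}
\item We prove that if an algorithm leaves a fraction $q$ of the training set unread, its test error is at most $\epsilon/q+\sigma^2/(\mu n)$. For SEBS, this replaces the factor $\kappa$ by $\min\{e^E,\kappa\}$.
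\item We prove that SEBS attains the resulting bound, up to constants and an arbitrarily small relative loss in the exponent. In particular, both the factor $\kappa$ and the square root above are necessary for SGD. The lower bound holds for every batch size and every penalty that the convergence theorem of SEBS permits.
\item We deduce that the test error of a single run can rise by a factor $\kappa/\ln\kappa$ and then fall back, although every loss is smooth and every empirical risk is star-convex and PL.
\item We give a problem on which SEBS and learning rate decay have training errors of the same order at every stage, while the test error of SEBS becomes larger by a factor $\kappa/\ln\kappa$.
\end{itemize}

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\ldots,n\}$, $F_\IM^*=\min F_\IM$ and $R^*=\inf R$. Throughout, $n\geq2$ and $f(\zero;\xi)$ is integrable.

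\begin{assumption}\label{as:noise}
$\|\nabla f(\w;\xi)-\nabla f(\w;\xi')\|\leq\sigma$ for all $\w,\xi,\xi'$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Each $f(\cdot;\xi)$ is $L$-smooth, i.e., its gradient is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:quasi}
For every training set $\IM$ of size $n$, $F_\IM$ has a unique minimizer $\w_\IM^*$ and is $\alpha$-weakly quasi-convex, where $0<\alpha\leq1$:
\[
\nabla F_\IM(\w)^T(\w-\w_\IM^*)\geq\alpha(F_\IM(\w)-F_\IM^*),\quad\forall\w.
\]
\end{assumption}
\begin{assumption}\label{as:pl}
For every training set $\IM$ of size $n$, $\|\nabla F_\IM(\w)\|^2\geq2\mu(F_\IM(\w)-F_\IM^*)$ for all $\w$.
\end{assumption}

These are the four assumptions of~\citet{zhao2020}, imposed on all training sets as in~\citep{charles2018}. Training sets with repeated instances are included. Assumption~\ref{as:noise} bounds the gradient variance on every training set by $\sigma^2/2$. Conversely, a variance bound $\sigma^2$ on every training set gives Assumption~\ref{as:noise} with $3\sigma$, as one sees from training sets made of two repeated instances. The case $\alpha=1$ is star-convexity. We put $\kappa=L/\mu\geq1$.

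We use two standard facts. A PL function with a unique minimizer has quadratic growth~\citep{karimi2016}:
\begin{align}\label{eq:qg}
F_\IM(\w)-F_\IM^*\geq\tfrac\mu2\|\w-\w_\IM^*\|^2 .
\end{align}
An $L$-smooth function $F$ that is bounded below satisfies $\|\nabla F\|^2\leq2L(F-\inf F)$. We do not assume bounded losses or gradients, since~(\ref{eq:qg}) excludes them.

Stage $s$ of the algorithm starts from $\w_1=\tilde\w_s$ and makes $M_s$ steps of penalty SGD. In closed form, a step is
\begin{align}\label{eq:update}
\w_{m+1}=(1-p_s)(\w_m-\eta_s\g_m)+p_s\tilde\w_s,\qquad p_s=\frac{\eta_s}{\gamma+\eta_s}.
\end{align}
Here $\g_m$ is the average gradient at $\w_m$ over $b_s$ indices drawn uniformly from $[n]$ with replacement. The choice $\gamma=\infty$ means no penalty. The output $\tilde\w_{s+1}$ is drawn uniformly from $\w_2,\ldots,\w_{M_s+1}$. Stage $s$ costs $C_s=b_sM_s$ gradients, and the number of epochs completed at its end is $E_s=(C_1+\cdots+C_s)/n$.

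\begin{definition}\label{def:adm}
Fix $\rho>1$, and let $T=8\rho/\alpha$ and $\theta=T^2\sigma^2/(2\mu)$. A schedule is \emph{admissible} if, for all $s$,
\[
\eta_s\leq\frac{\alpha}{2L},\qquad \eta_sM_s=\frac T\mu,\qquad C_s=\rho^{s-1}C_1,\qquad \gamma\geq\frac{T}{2\mu}.
\]
A \emph{problem} consists of a dimension $d$, a distribution $\DB$, a loss $f$ satisfying Assumptions~\ref{as:noise}--\ref{as:pl}, and a deterministic point $\tilde\w_1$ with $\EB[F_\IM(\tilde\w_1)-F_\IM^*]\leq\theta/C_1$.
\end{definition}

These are the parameter choices of Theorem~1 in~\citep{zhao2020}. SEBS is the admissible schedule with constant $\eta_s$, and learning rate decay is the one with constant $b_s$. We write
\[
\Train_s=\EB[F_\IM(\tilde\w_{s+1})-F_\IM^*],\qquad \Test_s=\EB R(\tilde\w_{s+1})-R^*,
\]
with expectations over both the data and the algorithm. The minimizers $\w_\IM^*$ and the iterates of a finite run lie in a ball that does not depend on $\IM$, so all expectations are finite. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha$, $\rho$ and, where it appears, $\delta$. For example, $C_s\asymp nE_s$.

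\section{Test Error of SEBS}
In this section, we first relate the test error to the unread part of the training set. We then derive the upper bound, construct a hard problem, and state the lower bound.

\subsection{Relationship between Test Error and Unread Instances}
An instance that the algorithm has never read behaves like a test instance, yet it is counted in the training error. A large loss on such instances can be hidden only by an unusually small loss on the others. The PL condition rules this out, because the instances that were read can be repeated to form another training set.

\begin{lemma}\label{lem:unread}
Fix $U\subset[n]$ with $1\leq|U|\leq n-1$, and let $\w$ be a bounded measurable function of $(\xi_i)_{i\notin U}$. Then
\[
\EB R(\w)-R^*\leq\frac{n}{|U|}\,\EB[F_\IM(\w)-F_\IM^*]+\frac{\sigma^2}{\mu n}.
\]
\end{lemma}

The condition number does not appear in this bound. After $E$ epochs of sampling with replacement, about a fraction $e^{-E}$ of the instances is still unread. Hence the protection given by Lemma~\ref{lem:unread} wears off exponentially, whereas the training error improves only as $1/E$.

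\subsection{Upper Bound on the Test Error}
The next lemma is the training guarantee of~\citet{zhao2020}, together with a bound on the iterates that we need later.

\begin{lemma}\label{lem:train}
For every problem and every admissible schedule, $\Train_s\leq\theta/(\rho C_s)$. Moreover, each iterate of stage $s$ satisfies $\EB\|\w_m-\w_\IM^*\|^2\leq2T^2\sigma^2/(\mu^2C_s)$.
\end{lemma}

For $0\leq\delta<1$, define
\[
\Gamma_\delta(E)=1+\frac{\min\{e^{(1-\delta)E},\,\kappa,\,\sqrt{nE}\}}{E}.
\]

\begin{theorem}\label{thm:upper}
Consider any problem and any admissible schedule. With $\epsilon=\Train_s$ and $q=(1-1/n)^{nE_s}$,
\begin{align}\label{eq:upper}
\Test_s\leq\frac{4\sigma^2}{\mu n}+\min\Big\{\frac{4\epsilon}{q},\ 2\kappa\epsilon,\ \epsilon+\sigma\sqrt{\frac{2\epsilon}{\mu}}\Big\}.
\end{align}
In particular, $\Test_s\lesssim\frac{\sigma^2}{\mu n}\Gamma_0(E_s)$.
\end{theorem}

The second and third entries of the minimum are versions of the bounds in~\citep{lei2021} and~\citep{charles2018}, respectively. The first comes from Lemma~\ref{lem:unread}.

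\subsection{A Hard Problem}\label{sec:hard}
We take $\mu=\sigma=1$ and $L=\kappa$. The general case follows by replacing $f(\w;\xi)$ with $\frac{\sigma^2}{\mu}f(\frac\mu\sigma\w;\xi)$. Fix a horizon of $S$ stages and a number $q\in[1/\kappa,1]$. Let
\[
N=4n^2,\qquad h=\frac{e^{-20ST}}{nC_S},\qquad \AM=\{A\subseteq[N]:(1-q)n\leq|A|\leq n\}.
\]
An instance $\xi=(z,\zeta)$ is uniform on $[N]\times\{-1,1\}$, and we call $z$ its \emph{label}. The parameter is
\[
\w=(\x,\bv,\bu,\y)\in\RB^2\times\RB^2\times\RB^N\times\RB^{\AM}.
\]
The initial point $\tilde\w_1$ has $\bv=(1/n,1/n)$ and all other coordinates zero. With $t=(x_1-2x_2)/\sqrt5$, the loss is
\begin{align}\label{eq:loss}
f(\w;\xi)=Q(\w)-\tfrac18\big(\zeta(x_1+x_2)+u_z\big)-D(\bv,\bu,\y)-aJ(t,\y)+H(\|\Pi_z\y\|),
\end{align}
where $a\in(0,1/16]$ is a small constant and
\[
Q(\w)=2\big(x_1^2+2x_2^2+v_1^2+2v_2^2+\|\bu\|^2+\|\y\|^2\big).
\]
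We now define the remaining terms and explain what each part does.
\begin{itemize}
\item \emph{Source.} The coordinates $x_1$ and $x_2$ receive the same noise but relax at different speeds. As a result, $t$ vanishes at the minimizer of every training set, while SGD keeps $|t|$ at order $1/\sqrt{C_s}$.

\item \emph{Memory and seed.} The coordinate $u_j$ becomes positive when label $j$ is read. Fix a smooth function $\phi:\RB\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let
\[
\Psi_A(\bu)=\prod_{j\in A}\phi\Big(\frac{u_j}h\Big)\prod_{j\notin A}\Big(1-\phi\Big(\frac{u_j}h\Big)\Big),\qquad
D=\frac{c_0h^2}{N^2}\,\chi(\bv)\sum_{A\in\AM}\Psi_A(\bu)\arctan\frac{y_A}{h},
\]
where $c_0\in(0,1]$ is a small absolute constant. The \emph{gate} $\chi:\RB^2\to[0,1]$ is smooth and has $\chi(\zero)=0$. Its first and second derivatives are bounded by absolute multiples of $h^{-1}$ and $h^{-2}$. In this section, $\chi(\bv)=\phi(v_1/h)$. The term $D$ gives a tiny push to the coordinate $y_A$ for which $A$ is the set of labels read so far.

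\item \emph{Amplifier.} Let
\[
J(t,\y)=\sqrt{t^2+\|\y\|^2/\kappa^2}\,\sqrt{t^2/\kappa^2+\|\y\|^2}.
\]
The term $-aJ$ forms a narrow ridge along $\y=\zero$, which drives $\|\y\|$ from the tiny seed up to order $|t|$. Since $J$ is homogeneous of degree two, the ridge does not destroy star-convexity.

\item \emph{Penalty for new labels.} The projection $\Pi_z$ keeps the coordinates $y_A$ with $z\notin A$. The function $H$ is the Huber function, with $H(r)=r^2/(8q)$ for $0\leq r\leq q$ and $H(r)=(2r-q)/8$ for $r\geq q$. Along a seeded coordinate, this term has curvature $\mathcal O(1)$ on a training set with distinct labels, but curvature of order $1/q$ on the population.
\end{itemize}

The use of exponentially many coordinates, some of which the sample fails to penalize, goes back to~\citet{shalev2010}. Storing the sample in the iterate and decoding it later is an idea used in~\citep{schliserman2025,vansover2025}. Here the source and the amplifier let the decoding proceed inside a smooth star-convex landscape, driven only by the mini-batch noise.

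\begin{lemma}\label{lem:land}
Let $\kappa\geq18$ and $C_1\leq n$. For every gate, (\ref{eq:loss}) defines a problem in the sense of Definition~\ref{def:adm}, and Assumption~\ref{as:quasi} holds even with $\alpha=1$. Moreover, let $F$ be the mean of $f$ under any distribution on $[N]\times\{-1,1\}$, and let $\w^*$ be its minimizer. Then, with $z$ drawn from that distribution,
\begin{align}\label{eq:land}
F(\w)-F(\w^*)\geq\|\w-\w^*\|^2+\EB_zH(\|\Pi_z\y\|).
\end{align}
\end{lemma}

\subsection{Lower Bound on the Test Error}
\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is a constant $c_1=c_1(\alpha,\rho,\delta)$ such that the following holds. Take any admissible schedule with $S$ stages such that
\begin{align}\label{eq:regime}
C_1\leq n,\qquad \kappa\geq c_1\ln(nC_S).
\end{align}
For each $q\in[1/\kappa,1]$, there is a problem on which $\Train_s\asymp\sigma^2/(\mu nE_s)$ for all $s\leq S$, and
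\begin{align}\label{eq:lower}
\Test_s\gtrsim\frac{\sigma^2}{\mu n}\Big(1+\frac{\min\{1/q,\sqrt{nE_s}\}}{E_s}\Big)
\end{align}
for all $s\leq S$ with $q\geq\min\{1,2e^{-(1-\delta)E_s}\}$. Consequently, for every $s\leq S$,
\begin{align}\label{eq:match}
\frac{\sigma^2}{\mu n}\,\Gamma_\delta(E_s)\ \lesssim\ \sup_{\text{problems}}\Test_s\ \lesssim\ \frac{\sigma^2}{\mu n}\,\Gamma_0(E_s).
\end{align}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{l|cccc}
epochs & $E\leq1$ & $1\leq E\leq\ln\kappa$ & $\ln\kappa\leq E\leq\kappa$ & $E\geq\kappa$\\ \hline
training error & $1/E$ & $1/E$ & $1/E$ & $1/E$\\
test error & $1/E$ & $e^{E}/E$ & $\kappa/E$ & $1$
\end{tabular}
\caption{Worst-case errors for $n\geq\kappa^2$ in units of $\sigma^2/(\mu n)$, up to constants and the slack $\delta$ in~(\ref{eq:match}).}\label{tab}
\end{table}

Table~\ref{tab} displays the resulting curve. The worst problem in~(\ref{eq:match}) may depend on the stage. However, the choice $q=1/\kappa$ gives one problem that shows both the rise and the return.

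\begin{corollary}\label{cor}
Assume~(\ref{eq:regime}) with $\delta=1/2$, and let $n\geq\kappa^2$. There is a single problem such that, for all $s\leq S$,
\[
\Test_s\lesssim\frac{\sigma^2}{\mu n}\ \text{ if }1\leq E_s\leq\rho+1,\qquad
\Test_s\asymp\frac{\sigma^2}{\mu n}\Big(1+\frac{\kappa}{E_s}\Big)\ \text{ if }E_s\geq2\ln(2\kappa).
\]
\end{corollary}

Since $E_1\leq1$ and $E_{s+1}\leq(\rho+1)E_s$, a long enough run has a stage ending in each interval $[E,(\rho+1)E]$ with $E\geq1$. The hypotheses are easy to meet. For example, take a large integer $\kappa$, $n=\kappa^2$, $\alpha=1$, $\rho=2$, $\eta_s=1/(2L)$ and $b_s=2^{s-1}$, and stop once $E_S\geq\kappa$. We draw three conclusions:
\begin{itemize}
\item After about one epoch, SEBS already has the test error guarantee of the exact empirical minimizer. After $\Theta(\ln\kappa)$ epochs it can be worse by a factor $\Theta(\kappa/\ln\kappa)$, and $\Theta(\kappa)$ epochs are then necessary and sufficient to recover.
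\item The expected generalization gap is at least $\Test_s-\Train_s$. Hence the $\mathcal O(1/(\mu n))$ bound that holds for strongly convex losses does not extend to star-convex PL losses.
\item Neither side of~(\ref{eq:match}) depends on $b_s$, $\eta_s$ or $\gamma$. In the worst-case sense, this extends to many epochs the conclusion of~\citet{zhao2020} that the batch size does not matter. It also shows that no admissible penalty removes the rise.
\end{itemize}

\section{SEBS versus Learning Rate Decay}
Equal worst cases do not imply equal behavior on a given problem. Let $\rho\geq2$ be an integer and $\gamma=\infty$. We compare two admissible schedules that share their first stage:
\begin{align}
&b_s=b_1,\quad \eta_s=\rho^{1-s}\eta_1 &&\text{(learning rate decay)},\tag{a}\\
&b_s=\rho^{s-1}b_1,\quad \eta_s=\eta_1 &&\text{(SEBS)}.\tag{b}
\end{align}
They have the same ratio $\eta_s/b_s$ and the same cost $C_s$ in every stage.

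\begin{theorem}\label{thm:sep}
Suppose $n\geq\kappa^2$, $n>2\rho^{16}C_1$ and $\kappa\geq c_1\ln(nC_S)$, where $c_1=c_1(\alpha,\rho)$ is large enough. There is a problem on which both schedules have $\Train_s\asymp\sigma^2/(\mu nE_s)$ for all $s\leq S$, while
\[
\Test_s^{\mathrm{(a)}}\lesssim\frac{\sigma^2}{\mu n},\qquad
\Test_s^{\mathrm{(b)}}\asymp\frac{\sigma^2}{\mu n}\Big(1+\frac\kappa{E_s}\Big)
\]
for all $s\leq S$ with $E_s\geq2\ln(2\kappa)$.
\end{theorem}

The proof changes only the gate. The two coordinates of $\bv$ record the sum of the squared learning rates, and the gate opens when this sum exceeds what schedule~(a) can ever reach. Thus replacing (a) by (b) can raise the test error from the level of the exact minimizer to the largest order that Theorem~\ref{thm:upper} allows. This does not make (a) safer in general, since Theorem~\ref{thm:lower} applies to it as well.

\section{Conclusion}
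We have determined the worst-case test error of SEBS and of stagewise learning rate decay at every budget. Beyond the statistical term $\sigma^2/(\mu n)$, it is the training rate multiplied by $\min\{e^E,\kappa,\sqrt{nE}\}$, which produces an epoch-wise double descent. The lower bound loses a factor $1-\delta$ in the exponent, requires~(\ref{eq:regime}), and uses dimension $\exp(\mathcal O(n\ln n))$. We have not determined the dependence on $\alpha$ or the smallest dimension in which the effect occurs.

\begin{thebibliography}{99}
\bibitem[Amir et~al.(2021)]{amir2021} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
\bibitem[Charles and Papailiopoulos(2018)]{charles2018} Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{ICML}, 2018.
\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
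\bibitem[Heckel and Yilmaz(2021)]{heckel2021} R.~Heckel and F.~F. Yilmaz. Early stopping in deep networks: Double descent and how to eliminate it. In \emph{ICLR}, 2021.
\bibitem[Karimi et~al.(2016)]{karimi2016} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. In \emph{ECML-PKDD}, 2016.
\bibitem[Keskar et~al.(2017)]{keskar2017} N.~S. Keskar, D.~Mudigere, J.~Nocedal, M.~Smelyanskiy, and P.~T.~P. Tang. On large-batch training for deep learning: Generalization gap and sharp minima. In \emph{ICLR}, 2017.
\bibitem[Lei and Ying(2021)]{lei2021} Y.~Lei and Y.~Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In \emph{ICLR}, 2021.
\bibitem[Nakkiran et~al.(2020)]{nakkiran2020} P.~Nakkiran, G.~Kaplun, Y.~Bansal, T.~Yang, B.~Barak, and I.~Sutskever. Deep double descent: Where bigger models and more data hurt. In \emph{ICLR}, 2020.
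\bibitem[Nikolakakis et~al.(2022)]{nikolakakis2022} K.~E. Nikolakakis, F.~Haddadpour, A.~Karbasi, and D.~S. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446, 2022.
\bibitem[Schliserman et~al.(2025)]{schliserman2025} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. In \emph{ALT}, 2025.
\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.
\bibitem[Smith et~al.(2018)]{smith2018} S.~L. Smith, P.-J. Kindermans, C.~Ying, and Q.~V. Le. Don't decay the learning rate, increase the batch size. In \emph{ICLR}, 2018.
\bibitem[Vansover-Hager et~al.(2025)]{vansover2025} S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. In \emph{ICML}, 2025.
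\bibitem[Vary et~al.(2026)]{vary2026} S.~Vary, T.~Farghly, I.~Kuzborskij, and P.~Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.
\bibitem[Yuan et~al.(2019)]{yuan2019} Z.~Yuan, Y.~Yan, R.~Jin, and T.~Yang. Stagewise training accelerates convergence of testing error over SGD. In \emph{NeurIPS}, 2019.
\bibitem[Zhao et~al.(2020)]{zhao2020} S.-Y. Zhao, Y.-P. Xie, and W.-J. Li. Stagewise enlargement of batch size for SGD-based learning. arXiv:2002.11601, 2020.
\end{thebibliography}

\newpage
\appendix

\section{Upper Bound}
We repeatedly use $\EB F_\IM^*\leq R^*$. It holds because $\EB F_\IM^*\leq\EB F_\IM(\w)=R(\w)$ for every fixed $\w$.

\subsection{Proof of Lemma~\ref{lem:unread}}
Let $k=|U|$ and $V=[n]\setminus U$, and let $F_V$ be the average loss over $V$. Form $\IM'$ from $\IM$ by replacing each $\xi_i$ with $i\in U$ by an independent uniform draw from $(\xi_j)_{j\in V}$. Given $\IM$, the mean of $F_{\IM'}$ is $F_V$. Assumption~\ref{as:pl} for $\IM'$, applied at $\w_\IM^*$, gives
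\begin{align}\label{eq:dup}
F_{\IM'}(\w)\geq F_{\IM'}^*\geq F_{\IM'}(\w_\IM^*)-\frac1{2\mu}\|\nabla F_{\IM'}(\w_\IM^*)\|^2.
\end{align}
Since $\w_\IM^*$ is a symmetric function of the data, $\EB F_V(\w_\IM^*)=\EB F_\IM^*$. The vectors $\g_i=\nabla f(\w_\IM^*;\xi_i)$ are exchangeable and sum to zero. Hence $\EB\|\g_1\|^2\leq\sigma^2/2$ and $\EB\g_1^T\g_2=-\EB\|\g_1\|^2/(n-1)$. Splitting $\nabla F_{\IM'}(\w_\IM^*)$ into its mean given $\IM$ and the fluctuation of the $k$ new draws, we obtain
\[
\EB\|\nabla F_{\IM'}(\w_\IM^*)\|^2\leq\frac{k\sigma^2}{2(n-k)(n-1)}+\frac{k\sigma^2}{2n^2}\leq\frac{2k\sigma^2}{(n-k)n}.
\]
Taking expectations in~(\ref{eq:dup}) therefore gives $(n-k)\,\EB[F_V(\w)-F_\IM^*]\geq-k\sigma^2/(\mu n)$.

Finally, $\w$ is independent of $(\xi_i)_{i\in U}$, so
\[
n\,\EB[F_\IM(\w)-F_\IM^*]=(n-k)\,\EB[F_V(\w)-F_\IM^*]+k\,\EB[R(\w)-F_\IM^*]\geq-\frac{k\sigma^2}{\mu n}+k\,(\EB R(\w)-R^*).
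\]
Dividing by $k$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:train}}
We follow the argument of~\citet{zhao2020}. Fix a stage and drop its index. Let $d_m=\EB\|\w_m-\w_\IM^*\|^2$ and $e_m=\EB[F_\IM(\w_m)-F_\IM^*]$. By induction on the stage, $e_1\leq\theta/C$, and so $d_1\leq2\theta/(\mu C)$ by~(\ref{eq:qg}). The assumptions and $\eta\leq\alpha/(2L)$ give
\[
\EB\|\w_m-\eta\g_m-\w_\IM^*\|^2\leq d_m-2\eta\alpha e_m+\eta^2\Big(2Le_m+\frac{\sigma^2}{2b}\Big)\leq d_m-\eta\alpha e_m+\frac{\eta^2\sigma^2}{2b}.
\]
By convexity of the squared norm,
\begin{align}\label{eq:onestep}
d_{m+1}\leq(1-p)\Big(d_m-\eta\alpha e_m+\frac{\eta^2\sigma^2}{2b}\Big)+p\,d_1.
\end{align}
Hence $d_m\leq d_1+(m-1)\eta^2\sigma^2/(2b)\leq2T^2\sigma^2/(\mu^2C)$ for $m\leq M+1$.

Dividing~(\ref{eq:onestep}) by $1-p$ gives $\eta\alpha e_m\leq d_m-d_{m+1}+\eta^2\sigma^2/(2b)+\eta d_1/\gamma$. We sum over $m=1,\ldots,M+1$, using one fictitious extra step:
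\[
\frac1M\sum_{m=2}^{M+1}e_m\leq\frac{d_1}{\alpha\eta M}+\Big(1+\frac1M\Big)\Big(\frac{\eta\sigma^2}{2\alpha b}+\frac{d_1}{\alpha\gamma}\Big)\leq\frac{\theta}{8\rho C}\Big(2+5\Big(1+\frac1M\Big)\Big).
\]
Since $M\geq2\kappa T/\alpha\geq16$, the right side is at most $\theta/(\rho C)$. This closes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{The exact minimizer.} Let $\IM'$ be $\IM$ with $\xi_1$ replaced by a fresh draw $\xi'$. Then $\|\nabla F_{\IM'}(\w_\IM^*)\|\leq\sigma/n$. Assumption~\ref{as:pl} gives
\[
\frac{\sigma^2}{2\mu n^2}\geq\EB[F_{\IM'}(\w_\IM^*)-F_{\IM'}^*]=\frac1n\EB[f(\w_\IM^*;\xi')-f(\w_\IM^*;\xi_1)]=\frac1n\EB[R(\w_\IM^*)-F_\IM^*].
\]
Thus $X=R(\w_\IM^*)-R^*\geq0$ satisfies $\EB X\leq\sigma^2/(2\mu n)$.

\emph{The second and third entries.} Let $\w=\tilde\w_{s+1}$ and $G=F_\IM(\w)-F_\IM^*$, so that $\EB G=\epsilon$. The function $R$ is $L$-smooth, and $\|\nabla R(\w_\IM^*)\|^2\leq2LX$. With~(\ref{eq:qg}), this gives
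\[
R(\w)-R^*\leq2X+L\|\w-\w_\IM^*\|^2\leq2X+2\kappa G.
\]
The function $R-F_\IM$ is $\sigma$-Lipschitz, so we also have
\begin{align}\label{eq:lip}
R(\w)-R^*\leq X+G+\sigma\sqrt{2G/\mu}.
\end{align}
Taking expectations proves~(\ref{eq:upper}) for these two entries.

\emph{The first entry.} Let $U$ be the set of indices never drawn in stages $1,\ldots,s$. Then $|U|\leq n-1$ and $\EB|U|=qn$. The events $\{i\in U\}$ are pairwise negatively correlated, because $1-2/n\leq(1-1/n)^2$. By Chebyshev's inequality, the event $\mathcal B=\{|U|<qn/2\}$ has probability at most $4/(qn)$.

The randomness of the algorithm is independent of the data. Conditioning on it and applying Lemma~\ref{lem:unread}, we get
\[
\EB[\mathbf 1_{\mathcal B^c}(R(\w)-R^*)]\leq\frac{2\epsilon}q+\frac{\sigma^2}{\mu n}.
\]
On $\mathcal B$ we use~(\ref{eq:lip}) and the Cauchy-Schwarz inequality:
\[
\EB[\mathbf 1_{\mathcal B}(R(\w)-R^*)]\leq\frac{\sigma^2}{2\mu n}+\epsilon+\sqrt{\frac{8\sigma^2\epsilon}{\mu qn}}\leq\frac{2\epsilon}q+\frac{5\sigma^2}{2\mu n}.
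\]
Adding the two bounds completes the proof of~(\ref{eq:upper}).

For the last claim, Lemma~\ref{lem:train} gives $\epsilon\lesssim\sigma^2/(\mu nE_s)$. If $E_s\leq n$, then $1/q\leq e^{nE_s/(n-1)}\leq e^{E_s+2}$. If $E_s>n$, then $e^{E_s}>\sqrt{nE_s}$, so the first entry is not needed. \qed

\section{Lower Bound}
In this appendix and the next, $\mu=\sigma=1$.

\subsection{Proof of Lemma~\ref{lem:land}}
\emph{Smoothness.} The function $Q$ is $8$-smooth. The function $\y\mapsto H(\|\Pi_z\y\|)$ is convex and $\frac1{4q}$-smooth, where $\frac1{4q}\leq\frac\kappa4$. Its gradient has norm at most $1/4$.

Write $J=n_1n_2$ with $n_1=\|(t,\y/\kappa)\|$ and $n_2=\|(t/\kappa,\y)\|$. Away from the origin, $\|\nabla n_i\|\leq1$, $\|\nabla^2n_i\|\leq1/n_i$ and $1/\kappa\leq n_1/n_2\leq\kappa$. Therefore
\begin{align}\label{eq:J}
0\leq J\leq\|(t,\y)\|^2,\qquad\|\nabla J\|\leq2\|(t,\y)\|,\qquad\|\nabla^2J\|\leq2+2\kappa\leq4\kappa.
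\end{align}
In particular, $\nabla J$ is continuous at the origin, and $aJ$ is $\frac\kappa4$-smooth.

For $D$, the product form of $\Psi_A$ gives, for all $j,k\in[N]$,
\[
\sum_A\Psi_A\leq1,\qquad\sum_A|\partial_j\Psi_A|=\mathcal O(h^{-1}),\qquad\sum_A|\partial_j\partial_k\Psi_A|=\mathcal O(h^{-2}),
\]
with absolute constants. The function $\arctan$ and its first two derivatives are bounded. Hence the absolute values of all Hessian entries of $\chi\sum_A\Psi_A\arctan(y_A/h)$ sum to $\mathcal O(N^2/h^2)$. We choose $c_0$ so that $D$ is $1$-smooth. In total, $f$ is $(9+\kappa/2)$-smooth, and $9+\kappa/2\leq\kappa$.

\emph{Noise.} Only the linear term and the term $H$ depend on $\xi$, and they involve disjoint coordinates. So the squared norm of a gradient difference is at most $10/64+1/4<1$.

\emph{Landscape.} Under the given distribution, let $\bar\zeta$ be the mean of $\zeta$, and let $\boldsymbol\pi\in\RB^N$ be the law of $z$. Define $\w^*$ by
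\begin{align}\label{eq:min}
\x^*=(\bar\zeta/32,\ \bar\zeta/64),\qquad\bv^*=\zero,\qquad\bu^*=\boldsymbol\pi/32,\qquad\y^*=\zero.
\end{align}
Let $\Delta=\w-\w^*$. Since $t$ vanishes at $\x^*$, the pair $(t,\y)$ is a linear function of $\Delta$ with $\|(t,\y)\|\leq\|\Delta\|$. Completing the square gives
\begin{align}\label{eq:decomp}
F(\w)-F(\w^*)=P(\Delta)+\bar H(\y)-D,
\end{align}
where $P(\Delta)=Q(\Delta)-aJ(t,\y)$ and $\bar H(\y)=\EB_zH(\|\Pi_z\y\|)$. These three terms have the following properties.
\begin{itemize}
\item $P$ is homogeneous of degree two and $P\geq\frac32\|\Delta\|^2$. In particular, $\nabla P^T\Delta=2P$.
\item $\bar H$ is convex with $\bar H(\zero)=0$, so $\nabla\bar H^T\y\geq\bar H\geq0$.
\item $D$ and $\nabla D$ vanish at $\w^*$, because $\chi(\zero)=0$ and $\y^*=\zero$. So $|D|\leq\frac12\|\Delta\|^2$ and $|\nabla D^T\Delta|\leq\|\Delta\|^2$.
\end{itemize}
This proves~(\ref{eq:land}), and shows that $\w^*$ is the unique minimizer. It also gives
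\[
\nabla F(\w)^T\Delta\geq2P+\bar H-\|\Delta\|^2\geq\max\{F(\w)-F(\w^*),\ 2\|\Delta\|^2\}.
\]
Thus Assumption~\ref{as:quasi} holds with $\alpha=1$. Assumption~\ref{as:pl} follows from
\[
\|\nabla F(\w)\|^2\|\Delta\|^2\geq(\nabla F(\w)^T\Delta)^2\geq2\|\Delta\|^2(F(\w)-F(\w^*)).
\]

\emph{Initial point.} For a random training set, $\EB\bar\zeta^2=1/n$ and $\EB\|\boldsymbol\pi\|^2\leq2/n$. By~(\ref{eq:min}) and~(\ref{eq:decomp}), $\EB[F_\IM(\tilde\w_1)-F_\IM^*]\leq1/n+6/n^2\leq\theta/C_1$. \qed

\subsection{Dynamics on the Hard Problem}
We fix the constants in the following order. Given $\delta$, let
\[
\nu=\delta/2,\qquad k_0=\lceil\log_\rho(1/\nu)\rceil,\qquad \pi_0=\nu^{k_0+16}/4.
\]
The constant $a$ is chosen in Lemma~\ref{lem:source} and depends only on $T,\nu,\pi_0$. The constant $c_1$ is chosen last. By~(\ref{eq:regime}), we may assume that $\kappa$ exceeds any constant depending on $\alpha,\rho,\delta$. Admissibility gives
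\[
T\geq8,\quad \frac1{C_S}\leq\eta_s\leq\frac1{2\kappa},\quad p_s\leq\frac{\eta_s}4,\quad\frac{\eta_s}{b_s}=\frac T{C_s},\quad M_s\geq\kappa,\quad S\leq1+\log_\rho C_S.
\]
Also, $n\geq C_1\geq\kappa$.

The \emph{path} to an iterate consists of the steps that led to the outputs of the earlier stages, followed by the preceding steps of the current stage. The learning rates along a path sum to at most $ST$. Let $Z(\w)$ be the set of labels read along the path to $\w$.

\begin{lemma}\label{lem:memory}
For every gate, each iterate $\w$ of the first $S$ stages has the following properties.
\begin{enumerate}
\item $u_j=0$ for $j\notin Z(\w)$, and $u_j\geq h$ for $j\in Z(\w)$. Hence $\Psi_A(\bu)=\mathbf 1\{A=Z(\w)\}$.
\item $\y$ has nonnegative entries, and $y_A=0$ unless $A$ consists of labels of the training set.
\item If $\nabla_\bv D=\zero$ at all earlier points of the path, then $e^{-10ST}/n\leq v_1\leq1/n$.
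\end{enumerate}
In particular, the gate $\chi(\bv)=\phi(v_1/h)$ equals $1$ at every iterate.
\end{lemma}
\begin{proof}
We use induction along the path. While the first claim holds, $\phi'(u_j/h)=0$ for all $j$, so $\nabla_\bu D=\zero$. Then an unread coordinate stays at zero. Reading label $j$ adds at least $(1-p)\eta/(8b)\geq1/(2C_S)$ to $u_j$. Each later step multiplies $u_j$ by $(1-p)(1-4\eta)\geq e^{-10\eta}$ and adds nonnegative terms. So $u_j\geq e^{-10ST}/(2C_S)\geq h$.

The same estimate gives the third claim. For $\chi(\bv)=\phi(v_1/h)$, that claim yields $v_1\geq h$, so $\chi=1$ and $\nabla\chi=\zero$, and its hypothesis persists.

The update of $\y$ is
\begin{align}\label{eq:y}
\y_{m+1}=(1-p)\big[(1-4\eta+\eta a\omega_m)\y_m-\eta B_m\y_m+\eta\nabla_\y D\big]+p\,\y_1.
\end{align}
Here $\omega_m=n_1/n_2+n_2/(\kappa^2n_1)$, with $\omega_m=0$ if $(t_m,\y_m)=\zero$. The diagonal matrix $B_m$ is the batch average of matrices $K_i\Pi_{z_i}$, where $0\leq K_i\leq1/(4q)$. Thus $\eta B_m$ has entries in $[0,1/8]$. The vector $\nabla_\y D$ is nonnegative and is supported on $A=Z(\w_m)$. This proves the second claim.
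\end{proof}

Now fix a stage $s\leq S$ and drop its index from $\eta,b,M,C,p$. From here on, $\bar\zeta$ is the mean of $\zeta$ over the training set. Let
\[
m_0=\lceil(1-\nu)M\rceil+1,\qquad r^2=\frac{\nu T}{2\cdot10^6\,C}.
\]
Let $\GM$ be an event determined by the training set and the run up to $\w_{m_0}$, such that $\PB(\GM)\geq\pi_0$ and $|\bar\zeta|\leq1/2$ on $\GM$.

\begin{lemma}\label{lem:source}
If $a$ is small enough, then for every gate and every $m$ with $m_0+\nu M/4\leq m\leq M+1$,
\[
\PB(\GM\cap\{|t_m|\geq r\})\geq\pi_0/256.
\]
\end{lemma}
\begin{proof}
Let $\lambda_1=(1-p)(1-4\eta)$, $\lambda_2=(1-p)(1-8\eta)$ and $\boldsymbol\ell=(1,-2)/\sqrt5$. Let $\zeta_k$ be the mean of $\zeta$ over batch $k$. The vector $\hat\x_k=\x_k-\x_\IM^*$ satisfies $t_k=\boldsymbol\ell^T\hat\x_k$ and
\[
\hat\x_{k+1}=\mathrm{diag}(\lambda_1,\lambda_2)\,\hat\x_k+(1-p)\eta\Big[\frac{\zeta_k-\bar\zeta}8(1,1)+a\,\partial_tJ(t_k,\y_k)\,\boldsymbol\ell\Big]+p\,\hat\x_1.
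\]
Unrolling from $m_0$ gives $t_m=\beta+W+\varepsilon$. Here $\beta$ is determined at time $m_0$, the term $\varepsilon$ collects the contributions of $J$, and
\[
W=\frac{(1-p)\eta}{8\sqrt5}\sum_{j=0}^{m-m_0-1}(\lambda_1^j-2\lambda_2^j)(\zeta_{m-1-j}-\bar\zeta).
\]

By~(\ref{eq:J}), $|\varepsilon|\leq2a\eta\sum_{k\leq M}\|\w_k-\w_\IM^*\|$. Lemma~\ref{lem:train} then gives $\EB\varepsilon^2\leq8a^2T^4/C$. We choose $a$ so that $8a^2T^4/(Cr^2)\leq\pi_0/256$, a condition that involves only $T,\nu,\pi_0$. Then $\PB(|\varepsilon|\geq r)\leq\pi_0/256$.

Condition on the training set and the run up to $\w_{m_0}$, on the event $\GM$. Then $W$ is a sum of independent centered terms, one for each drawn index, each bounded by $\eta/b$. For $j\leq1/(36\eta)$ we have $\lambda_2^j\geq1-9\eta j\geq3/4$, and so $2\lambda_2^j-\lambda_1^j\geq1/2$. The sum contains at least $\min\{\nu M/4,1/(36\eta)\}\geq\nu/(36\eta)$ such values of $j$. Each $\zeta_k$ has variance at least $3/(4b)$. So the conditional variance $V$ of $W$ satisfies
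\[
V\geq\frac{\eta^2}{4\cdot320}\cdot\frac14\cdot\frac{\nu}{36\eta}\cdot\frac3{4b}\geq4\cdot10^{-6}\,\frac{\nu\eta}b=8r^2.
\]
For large $\kappa$ this also gives $V\geq(\eta/b)^2$. Hence $\EB W^4\leq3V^2+(\eta/b)^2V\leq4V^2$.

It follows that $(\beta+W)^2$ has conditional mean $\beta^2+V$ and second moment at most $32(\beta^2+V)^2$. By the Paley-Zygmund inequality, it is at least half its mean, and so at least $4r^2$, with conditional probability at least $1/128$. Multiplying by $\PB(\GM)$ and subtracting $\PB(|\varepsilon|\geq r)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:amp}
Suppose in addition that on $\GM$ the training labels are distinct, $Z(\w_{m_0})\in\AM$, and $\chi(\bv_{m_0})=1$. If $c_1$ is large enough, the block $\tilde\y$ of the output of the stage satisfies $\EB\|\tilde\y\|\gtrsim1/\sqrt C$.
\end{lemma}
\begin{proof}
Let $Y_m=\|\y_m\|$, and consider the increasing function
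\[
\Phi(Y)=Y+\frac r\kappa\ln\frac Yr\leq2Y,\qquad Y>0.
\]
The logarithm accounts for the exponential growth of a small $\y$, and the linear term for its later growth. We work on $\GM$.

\emph{The seed.} Apply~(\ref{eq:y}) at step $m_0$ to the coordinate $A=Z(\w_{m_0})$. If $y_A\leq h$, then $\partial_{y_A}D\geq c_0h/(2N^2)$. If $y_A>h$, then $y_A$ is at least $h/2$ after the step. In both cases $Y_{m_0+1}\geq c_0\eta h/(4N^2)$. By the definitions of $h$ and $N$, there is a constant $c_2=c_2(\alpha,\rho)$ such that
\begin{align}\label{eq:seed}
\Phi(Y_{m_0+1})\geq-c_2\,\frac r\kappa\ln(nC_S).
\end{align}

\emph{One step.} Let $m>m_0$ and suppose $Y_m>0$. Put $\varphi_m=\y_m^TB_m\y_m/Y_m^2$. By Lemma~\ref{lem:memory}, each set $A$ in the support of $\y_m$ contains at least $(1-q)n$ of the $n$ distinct training labels. So a drawn instance has its label outside $A$ with probability at most $q$. Given the past, the mean of $\varphi_m$ is therefore at most $q\cdot\frac1{4q}=\frac14$. Next,
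\[
\omega_m\geq\frac{|t_m|}{|t_m|/\kappa+Y_m}\geq\hat\omega_m:=\frac{r\,\mathbf 1\{|t_m|\geq r\}}{r/\kappa+Y_m},\qquad\text{and}\qquad\eta a\hat\omega_m\leq1.
\]
Take the inner product of~(\ref{eq:y}) with $\y_m/Y_m$, and drop the nonnegative terms that come from $\nabla_\y D$ and $\y_1$. This gives
\[
Y_{m+1}\geq(1-p)(1-4\eta-\eta\varphi_m+\eta a\hat\omega_m)Y_m\geq(1-5\eta-\eta\varphi_m)(1+\eta a\hat\omega_m)Y_m\geq e^{X_m}Y_m,
\]
where $X_m=\eta(a\hat\omega_m/2-10-2\varphi_m)$. The last step uses $1-x\geq e^{-2x}$ on $[0,1/2]$ and $1+x\geq e^{x/2}$ on $[0,1]$. In particular, $Y_m$ stays positive. Since $e^{X}-1\geq X$,
\begin{align}\label{eq:drift}
\Phi(Y_{m+1})-\Phi(Y_m)\geq\Big(Y_m+\frac r\kappa\Big)X_m=\frac{\eta ar}2\mathbf 1\{|t_m|\geq r\}-\eta(10+2\varphi_m)\Big(Y_m+\frac r\kappa\Big).
\end{align}

\emph{Summation.} Let $\bar Y=\frac1M\sum_{k=2}^{M+1}\EB[\mathbf 1_\GM Y_k]$, so that $\bar Y\leq\EB\|\tilde\y\|$. Fix an integer $m\in[(1-\nu/4)M+1,M+1]$. Multiply~(\ref{eq:drift}) by $\mathbf 1_\GM$, sum over the steps $m_0+1,\ldots,m-1$, and take expectations. Lemma~\ref{lem:source} applies to at least $\nu M/2-3\geq\nu M/4$ of these steps. Using~(\ref{eq:seed}) and $\eta M=T$, we obtain
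\[
2\,\EB[\mathbf 1_\GM Y_m]+11T\bar Y\geq\frac{a\nu\pi_0T}{2048}\,r-\frac r\kappa\big(11T+c_2\ln(nC_S)\big)\geq\frac{a\nu\pi_0T}{4096}\,r,
\]
provided $c_1$ is large enough. There are at least $\nu M/4$ choices of $m$. Averaging over them gives $(8/\nu+11T)\bar Y\geq a\nu\pi_0Tr/4096$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}
We use the problem of Section~\ref{sec:hard} with $\chi(\bv)=\phi(v_1/h)$.

\emph{Training error.} The upper bound is Lemma~\ref{lem:train}. For the lower bound, apply Lemma~\ref{lem:source} with $\GM=\{|\bar\zeta|\leq1/2\}$, which has probability at least $1-4/n$. The lemma covers at least $\nu M/4$ of the possible outputs, and $F_\IM(\w)-F_\IM^*\geq t^2$ by~(\ref{eq:land}). So $\Train_s\gtrsim1/C_s$. This argument is valid for every gate.

\emph{The event $\GM$.} Suppose $q\geq\min\{1,2e^{-(1-\delta)E_s}\}$, and let $s_0=\max\{1,s-k_0\}$. Let $\GM$ be the intersection of the following three independent events.
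\begin{enumerate}
\item[(i)] The training labels are distinct and $|\bar\zeta|\leq1/2$.
\item[(ii)] Each stage $j$ with $s_0\leq j<s$ outputs an iterate reached after at least $(1-\nu)M_j$ steps.
\item[(iii)] The first $\lceil(1-\nu)M_j\rceil$ batches of the stages $j=s_0,\ldots,s$ together miss at most $qn$ indices.
\end{enumerate}
Event (i) has probability at least $1-1/8-4/n\geq3/4$. Event (ii) has probability at least $\nu^{k_0}$. The stages before $s_0$ account for at most a fraction $\rho^{-k_0}\leq\nu$ of the cost. So the batches in (iii) contain at least $(1-\nu)^2nE_s\geq(1-\delta)nE_s$ draws. The expected fraction of indices they miss is at most $e^{-(1-\delta)E_s}$. By Markov's inequality, (iii) has probability at least $1/2$; it is certain if $q=1$. Thus $\PB(\GM)\geq\pi_0$.

On $\GM$, all batches in (iii) lie on the path to $\w_{m_0}$, so $Z(\w_{m_0})\in\AM$. The gate equals $1$ by Lemma~\ref{lem:memory}. Hence Lemma~\ref{lem:amp} gives $\EB\|\tilde\y\|\gtrsim1/\sqrt{C_s}$.

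\emph{Test error.} Every $A\in\AM$ has $|A|\leq N/2$. So for a uniform label $z$ we have $\EB_z\|\Pi_z\y\|^2\geq\|\y\|^2/2$, and therefore $\EB_z\|\Pi_z\y\|\geq\|\y\|/2$. The function $H$ is convex and increasing, with $H(x)\geq\frac18\min\{x^2/q,x\}$. Applying~(\ref{eq:land}) to $R$ and using Jensen's inequality, we get
\begin{align}\label{eq:t1}
\Test_s\geq H\big(\EB\|\tilde\y\|/2\big)\gtrsim\frac{\min\{1/q,\sqrt{C_s}\}}{C_s}\geq\frac1{C_s}.
\end{align}
Let $\w^*$ be the minimizer of $R$. By~(\ref{eq:min}), $\EB\|\w_\IM^*-\w^*\|^2\geq1/(1024n)$. Applying~(\ref{eq:land}) to both $R$ and $F_\IM$ gives
\begin{align}\label{eq:t2}
\Test_s\geq\tfrac12\EB\|\w_\IM^*-\w^*\|^2-\EB\|\tilde\w_{s+1}-\w_\IM^*\|^2\geq\frac1{2048n}-\frac{\theta}{\rho C_s}.
\end{align}
Adding a large enough constant multiple of~(\ref{eq:t1}) to~(\ref{eq:t2}) proves~(\ref{eq:lower}).

The left side of~(\ref{eq:match}) follows by taking $q=\max\{1/\kappa,\min\{1,2e^{-(1-\delta)E_s}\}\}$. The right side is Theorem~\ref{thm:upper}.

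For Corollary~\ref{cor}, take $q=1/\kappa$ and $\delta=1/2$. If $E_s\geq2\ln(2\kappa)$, the condition on $q$ holds and $\sqrt{nE_s}\geq\kappa$, so~(\ref{eq:lower}) gives the lower bound. Theorem~\ref{thm:upper} gives both upper bounds. \qed

\section{Separation of the Two Schedules}
\subsection{Proof of Theorem~\ref{thm:sep}}
Take $q=1/\kappa$ and $\delta=1/2$. Let $\vartheta=e^{-64T\eta_1}$, and use the gate
\[
\chi(\bv)=\phi(2-n^2v_1^2)\,\phi\Big(\frac{\vartheta nv_1^2-v_2}{h}\Big).
\]
It vanishes at $\zero$. Its derivatives obey the required bounds, because $|v_1|\leq\sqrt2/n$ on its support and $n\leq1/h$. When $0<v_1\leq1/n$, its first factor equals $1$ and has zero gradient. Lemma~\ref{lem:land} applies, and the training errors are given by the first part of Appendix~\ref{app:lower}.

Let $\varrho=v_2/(nv_1^2)$, which starts at $1$. The argument of the second factor of $\chi$ is $nv_1^2(\vartheta-\varrho)/h$. Since $\gamma=\infty$, a step with $\nabla_\bv D=\zero$ multiplies $\varrho$ by
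\begin{align}\label{eq:ratio}
\frac{1-8\eta}{(1-4\eta)^2}=1-\frac{16\eta^2}{(1-4\eta)^2}\in\big[e^{-32\eta^2},\,e^{-16\eta^2}\big].
\end{align}
Note that $\nabla_\bv D=\zero$ whenever $\y=\zero$.

\emph{Schedule (a).} Along any path, the squared learning rates sum to at most $T\sum_s\eta_s\leq2T\eta_1$. As long as $\y=\zero$, (\ref{eq:ratio}) gives $\varrho\geq\vartheta$. Then $\chi=0$, and~(\ref{eq:y}) keeps $\y=\zero$. So $\y=\zero$ throughout the run.

Let $\w^*$ be the minimizer of $R$. By~(\ref{eq:decomp}), every iterate satisfies
\[
R(\w)-R^*\leq Q(\w-\w^*)\leq8\|\w-\w_\IM^*\|^2+8\|\w_\IM^*-\w^*\|^2.
\]
Lemma~\ref{lem:train} and~(\ref{eq:min}) give $\Test_s^{\mathrm{(a)}}\lesssim1/C_s+1/n$, which is $\lesssim1/n$ when $E_s\geq1$.

\emph{Schedule (b).} The first $16$ stages draw at most $\rho^{16}C_1<n/2\leq(1-q)n$ indices. During these stages $Z(\w)\notin\AM$, so $\y=\zero$ and~(\ref{eq:ratio}) applies. Also, every stage with $E_s\geq2\ln(2\kappa)$ has $s>16$.

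Fix such a stage. Strengthen event (ii) of Appendix~\ref{app:lower} by imposing it on the stages $1,\ldots,16$ as well. The resulting event $\GM$ has probability at least $\frac38\nu^{k_0+16}\geq\pi_0$. On $\GM$, the path contains at least $8M_1$ steps from the first $16$ stages. So $\varrho\leq e^{-128T\eta_1}=\vartheta^2$ at the start of stage $17$.

For large $\kappa$ we have $64T\eta_1\leq1/2$, and so $\vartheta-\vartheta^2\geq16T\eta_1\geq1/C_S$. With the third claim of Lemma~\ref{lem:memory}, this gives
\[
nv_1^2(\vartheta-\varrho)\geq\frac{e^{-20ST}}{nC_S}=h.
\]
Hence $\chi=1$ and $\nabla\chi=\zero$. Then $\nabla_\bv D=\zero$, and $\varrho$ continues to decrease. By induction, $\chi=1$ at all later iterates, including $\w_{m_0}$ in stage $s$.

Lemma~\ref{lem:amp} now applies, and~(\ref{eq:t1}) and~(\ref{eq:t2}) hold as before. Since $\sqrt{nE_s}\geq\kappa$, they give $\Test_s^{\mathrm{(b)}}\gtrsim(1+\kappa/E_s)/n$. Theorem~\ref{thm:upper} gives the matching upper bound. \qed

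\end{document}
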